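\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newcommand{\inner}[2]{\left\langle{#1},{#2}\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Price of Information in the Adaptive LQ Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive LQ regulator with finitely many regimes, noise-free dynamics, and observations in white noise is studied without a common stabilizing feedback. Two prices $\gamma$ and $\Gamma$, the second a squared optimal $H^\infty$ gain, are attached to each minimal system. For a closed class in which the transfer function determines the system and its cost, one regulator is constructed whose cost in a regime of prior probability $p$ is at most $1+\epsilon$ times the cost with the regime known, plus $(\Gamma+\epsilon)\log(1/p)$, plus a constant depending only on $\epsilon$, the class, and that regime's system. On compact sets of systems, every control obeys a converse Kraft inequality with price $\gamma$. Neither price can be improved for a system that is not stable.

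The prices agree when exactly one mode lies in the closed right half plane. On compact subclasses where they agree, the dual control problem with a weighted entropy penalty is solved to first order, and so is the problem without penalty if no input regulates two regimes at once. For any number of unstable modes, the minimax cost of $N$ regimes from a compact subclass, with bounded initial states, is $(\max\Gamma+o(1))\log N$.
\end{abstract}

\noindent\textbf{AMS classification.} 93E20, 93C40, 60G35, 93B36, 94A17.

\section{Introduction}
\label{intro}

A controller that does not know its plant must use one input both to learn and to regulate. With a prior on the plant, this is the dual control problem \cite{F}. Dynamic programming solves it in principle, but the optimal cost is known in very few cases.

The adaptive LQ regulator of Hijab \cite{H} is a basic instance. The plant is one of $N$ linear systems, each with its own known initial state. There is no process noise, the output is observed in white noise, and the cost is quadratic over an infinite horizon. Hijab adds the entropy of the final posterior to the cost. He finds that the value with the plant known, plus the entropy of the prior, solves the Bellman equation when all the optimal gains factor through the signal by a single partial isometry. He also bounds the cost when a single static output feedback stabilizes every regime. Neither result applies to an unstable scalar plant whose gain has unknown sign.

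In this paper we ask what becomes of his formula when no feedback links the regimes. We assume that the systems are minimal and, for upper bounds, that they lie in a closed class in which the transfer function determines the system and its cost. An example is the class of all minimal systems, of all orders, in which the signal itself is penalized.

For plants with exactly one mode in the closed right half plane, the formula survives, provided each term of the entropy is weighted by an explicit price $\Gamma$ depending on the plant. As the value grows, its ratio to the formula tends to one, uniformly in $N$, the prior, and the initial states, for plants in a compact set. We construct a control attaining this value. The same holds without the entropy penalty if no input regulates two regimes at once.

With several unstable modes, a unit of information need not have a single price. We determine the lowest and the highest price. The highest is the squared optimal $H^\infty$ gain, from measurement error to cost, of the plant {\em when the plant is known}. It is the exact constant in the minimax cost of $N$ regimes with bounded initial states. Thus, on a compact class, not knowing the dynamics adds nothing to the leading term of the minimax cost.

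The upper bound rests on using the observations twice. The Bayes estimate of the signal has an error of finite energy, and is used for feedback. The raw observations have an error of infinite energy, but this error does not grow with the state, and they are used for identification. The lower bound reverses the roles of signal and control: a nearly optimal control reveals the state, so the signal can be predicted from the control alone.

Several of the ingredients are known. The relation between information and filtering error is due to Duncan \cite{D} and Kadota, Zakai, and Ziv \cite{KZZ}, and its use in this problem to Hijab. Bounding the regret of decisions by an information or prediction error is the method of \cite{RV, FKQR}. Switching when an energy crosses a threshold goes back to \cite{FB, Ma}, and finite controller coverings are studied in \cite{ABD}. Miller \cite{Mi} uses brief probes to obtain nearly optimal LQ cost on a compact set of noise-free plants. Our observer is the standard $H^\infty$ filter \cite{NK}, and our extremal examples are pulse position codes \cite{V}.

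Recent work on finite model sets treats other noise models. Muehlebach, He, and Jordan \cite{MHJ} obtain regret logarithmic in the number of models and the horizon, with the state observed and under separation and excitation assumptions. Sun and Jadbabaie \cite{SJ} treat partial observations, with a transient bound exponential in $N$. Rantzer \cite{R1, R2} studies worst-case disturbances. These papers allow process disturbances, which we do not. Trade-offs between information and control of a known plant are studied in \cite{BMF, KH}. We know of no earlier determination of the leading term of the cost in the present model outside the class solved in \cite{H}.

\section{Overview}
\label{overview}

Fix the input and output spaces $\R^i$ and $\R^o$. A {\em system} $\sigma=(A,B,C,G)$, of any state dimension $d\ge1$, has dynamics and observations
\begin{equation}\label{plant}
\dot x=Ax+Bu,\qquad z=Gx,\qquad y(t)=\int_0^tz(s)\,ds+w(t),
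\end{equation}
with $w$ a Wiener process, and running cost $(|Cx|^2+|u|^2)/2$.

{\em All systems are assumed minimal}: $(A,B)$ is controllable, and both $(A,C)$ and $(A,G)$ are observable. We identify $\sigma$ with $(A,B,C^*C,G)$, and write $|\sigma-\sigma'|$ for the euclidean distance, taken to be infinite when the dimensions differ. Let $K$ be the positive definite solution of
$$C^*C+A^*K+KA-KBB^*K=0,$$
and let $F=B^*K$ be the optimal gain.

A {\em regime} is a system together with an initial state, and an {\em ensemble} is a finite list of regimes $(\sigma_j,x_j)$, $j=1,\dots,N$. The true regime $\theta$ has prior $p=(p_1,\dots,p_N)$, with every $p_j>0$. An admissible control $u$ (\S\ref{filtering}) depends causally on $y$. It determines a law $P_j$ of the observations in each regime, with expectation $E_j$, and a joint law $P$ of $(\theta,y)$. Put
$$J_j(u)=\frac12E_j\int_0^\infty\left(|C_jx_j(t)|^2+|u(t)|^2\right)dt,\qquad J(u)=\sum_{j=1}^Np_jJ_j(u).$$
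The value function is $U(x,p)=\inf_uJ(u)$. Were the regime known, the value would be
$$U_{ce}(x,p)=\sum_{j=1}^Np_jU_j,\qquad U_j=\frac12\inner{K_jx_j}{x_j}.$$
Let $p(t)$ be the posterior at time $t$, and let
$$h_j=E_j\log\frac1{p_j(\infty)}\ge0$$
be the information still missing at the end in regime $j$.

For any matrices $A,F,G$ of compatible sizes, let $\varrho(A;F,G)$ be the infimum of the numbers $g>0$ such that
\begin{equation}\label{rho}
\sup_{T\ge0,\ |x|\le1}\ \int_0^T\left(|Fe^{At}x|^2-g|Ge^{At}x|^2\right)dt<\infty.
\end{equation}
The {\em prices} of a system are
$$\Gamma(\sigma)=\varrho(A;F,G),\qquad \gamma(\sigma)=1/\varrho(A;G,F).$$

They are computed in \S\ref{lqr}. If $A$ is stable, then $\Gamma=0$ and $\gamma=\infty$. Otherwise $0<\gamma\le\Gamma<\infty$. If moreover no eigenvalue is on the imaginary axis, then $\gamma$ and $\Gamma$ are the least and greatest values of
\begin{equation}\label{ratio}
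\int_{-\infty}^0|Fe^{At}x|^2\,dt\ \Big/\int_{-\infty}^0|Ge^{At}x|^2\,dt
\end{equation}
over nonzero $x$ in the unstable subspace. If $A$ has exactly one eigenvalue in the closed right half plane, counted with multiplicity, and $e$ is its eigenvector, then
\begin{equation}\label{onemode}
\gamma=\Gamma=|B^*Ke|^2/|Ge|^2.
\end{equation}

A {\em model class} $\M$ is a nonempty closed subset of the space of minimal systems in which any two members with the same transfer function $G(sI-A)^{-1}B$ differ by a change of state coordinates. The minimal systems with $C=G$, of all dimensions, form a model class. So does any compact set of systems with distinct transfer functions. The condition excludes regimes that give the same observations but have different costs.

In \S\ref{regulator} we construct a regulator depending only on $\M$. Its inputs are $y$ and an estimate $\hat z$ of the signal. It converts the error of any such estimate into excess cost, at any rate above the price $\Gamma$ of the true system, whose identity it does not know (Theorem \ref{pathwise}). Let $u^*$ be the control obtained when $\hat z$ is the Bayes estimate. If $\Sigma\subset\M$ is compact, $g>\Gamma$ is continuous on $\Sigma$, and $\epsilon>0$, then
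\begin{equation}\label{upper}
J_j(u^*)+g(\sigma_j)h_j\le(1+\epsilon)U_j+g(\sigma_j)\log\frac1{p_j}+c
\end{equation}
for every ensemble from $\M$, every prior, and every $j$ with $\sigma_j\in\Sigma$. The constant $c$ depends only on $\M,\Sigma,g,\epsilon$.

The converse is proved in \S\ref{converse}. If $\Sigma$ is any compact set of systems, $0<g<\gamma$ is continuous on $\Sigma$, and $\epsilon>0$, then every admissible control for every ensemble from $\Sigma$ satisfies
\begin{equation}\label{kraft}
\sum_{j=1}^N\exp\left(-h_j-\frac{J_j(u)-(1-\epsilon)U_j}{g(\sigma_j)}\right)\le c,
\end{equation}
with $c$ depending only on $\Sigma,g,\epsilon$. Excess costs, divided by their prices, therefore behave like the lengths of a prefix code \cite{CT}.

For a function $g$ on systems, define the weighted entropy
$$H_g(p)=\sum_{j=1}^Ng(\sigma_j)\,p_j\log\frac1{p_j},$$
and put
$$V(x,p)=\inf_u\left(J(u)+E^PH_\Gamma(p(\infty))\right),\qquad V_{ce}(x,p)=U_{ce}(x,p)+H_\Gamma(p).$$
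If $|Fx|=|Gx|$ for all $x$ and $A$ is not stable, then $\gamma=\Gamma=1$. For ensembles of such systems, $V$ and $V_{ce}$ are the functions so denoted in \cite{H}.

Suppose $\gamma=\Gamma$ on a compact set $\Sigma\subset\M$. Then \eqref{upper} and \eqref{kraft} meet: for each $\epsilon>0$ there is a $c$ such that
\begin{equation}\label{solution}
|V(x,p)-V_{ce}(x,p)|\le\epsilon V_{ce}(x,p)+c
\end{equation}
for all ensembles from $\Sigma$ and all priors, and $u^*$ is optimal within the same error. We say the problem is solved {\em to first order}.

Call an ensemble {\em conflicting} if no deterministic input has finite cost in two of its regimes. For such ensembles $U=V$, so \eqref{solution} also solves the problem without penalty.

For example, fix $a\ge0$ and $r>1$, and consider the scalar plant
$$\dot x=ax+b_\theta u,\qquad x(0)=x_0\ne0,\qquad C=G=1,$$
with distinct gains of either sign satisfying $1/r\le|b_j|\le r$. Whatever the input, $x_j(t)/b_j-x_k(t)/b_k$ is a nonzero multiple of $e^{at}$, so the ensemble is conflicting. With $K_j=\big(a+\sqrt{a^2+b_j^2}\big)/b_j^2$, we obtain
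$$U=(1+o(1))\sum_{j=1}^Np_j\left(\frac12K_jx_0^2+b_j^2K_j^2\log\frac1{p_j}\right)$$
as the sum tends to infinity, uniformly in $N$, the gains, the prior, and $x_0$.

In \S\ref{extremal} we show that both prices are attained to first order by conflicting ensembles, for every system that is not stable. So if $\gamma<\Gamma$, no choice of weights makes \eqref{solution} true. We also deduce the minimax cost stated in the abstract.

We do not determine the first order value of an individual ensemble when $\gamma<\Gamma$. The constants $c$ and the parameters of the regulator come from compactness arguments, and we make no claim of computational efficiency.

\section{The LQ Regulator and Its Prices}
\label{lqr}

We use the standard facts that $A-BF$ is stable and that $K$ depends continuously on $\sigma$. For a locally square integrable input, put
$$v=u+Fx,\qquad R(T)=\int_0^T|v|^2\,dt.$$
Then $\dot x=(A-BF)x+Bv$. Hence, uniformly on compact sets of systems,
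\begin{equation}\label{basic}
\max_{t\le T}|x(t)|^2+\int_0^T\left(|x|^2+|u|^2\right)dt\le c\left(|x(0)|^2+R(T)\right).
\end{equation}

By the Riccati equation, the derivative of $\inner{Kx}{x}$ is $|v|^2-|Cx|^2-|u|^2$. If either $R(\infty)$ or the cost is finite, then $x$ and $u$ are square integrable, by \eqref{basic} or by observability, and so $x(t)\to0$. Therefore
\begin{equation}\label{square}
\int_0^\infty\left(|Cx|^2+|u|^2\right)dt=\inner{Kx(0)}{x(0)}+R(\infty),
\end{equation}
both sides possibly being infinite. In particular, $J_j-U_j=E_jR(\infty)/2$.

In the next lemma $F$ is an arbitrary matrix.

\begin{lemma}
\label{lmi}
Let $(A,G)$ be detectable. Then $\varrho=\varrho(A;F,G)$ is finite, and a number $g>0$ exceeds $\varrho$ if and only if some $X>0$ satisfies
\begin{equation}\label{LMI}
A^*X+XA+F^*F-gG^*G<0.
\end{equation}
If $g>\varrho$, there are $X>0$ and $L$ for which the quadratic form
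\begin{equation}\label{form}
2\inner{Xe}{(A-LG)e+Ln}+|Fe|^2-g|n|^2
\end{equation}
in $(e,n)$ is negative definite.
\end{lemma}

\begin{proof}
If \eqref{LMI} holds, it holds for a slightly smaller $g$, and integration along $e^{At}x$ bounds the corresponding supremum \eqref{rho} by $|X|$. Thus $g>\varrho$.

By detectability there are $X_0>0$ and $b>0$ with $A^*X_0+X_0A\le-I+bG^*G$. A multiple of $X_0$ satisfies \eqref{LMI} for large $g$, so $\varrho$ is finite.

Now let $\varrho<g'<g$ and $Q=F^*F-g'G^*G$. By \eqref{rho}, for some $c>0$,
$$M(t)=e^{-A^*t}\left(cI-\int_0^te^{A^*s}Qe^{As}\,ds\right)e^{-At}\ge0,\qquad t\ge0.$$
Since $\dot M=-A^*M-MA-Q$, the average $\bar M$ of $M$ over $[0,T]$ satisfies
$$A^*\bar M+\bar MA+Q=\frac{M(0)-M(T)}T\le\frac cT\,I.$$
For large $T$, the matrix $X=\bar M+(2c/T)X_0$ satisfies \eqref{LMI}.

Finally, let $X$ satisfy \eqref{LMI} with $g'$ in place of $g$, and put $L=g'X^{-1}G^*$. Then \eqref{form} equals
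$$\inner{(A^*X+XA+Q)e}{e}-g'|Ge-n|^2-(g-g')|n|^2,$$
which is negative definite.
\end{proof}

For a system, $(A,G)$ is observable, and $(A,F)$ is detectable because $A-BF$ is stable. Since \eqref{LMI} is an open condition, $\Gamma$ and $1/\gamma$ are finite and upper semicontinuous. They do not depend on the state coordinates.

Let $g>\Gamma$, and let $\hat z$ be any locally square integrable estimate of the signal. Under the feedback
\begin{equation}\label{observer}
\dot\xi=A\xi+Bu+L(\hat z-G\xi),\qquad u=-F\xi,
\end{equation}
the errors $e=x-\xi$ and $n=z-\hat z$ satisfy $\dot e=(A-LG)e+Ln$ and $v=Fe$. By \eqref{form},
\begin{equation}\label{gain}
\int_s^t|v|^2\le g\int_s^t|z-\hat z|^2+|X|\,|x(s)-\xi(s)|^2.
\end{equation}

This identifies $\Gamma$ as the infimum, over stabilizing linear controllers fed with $\hat z$, of the squared $L^2$ gain from $n$ to $v$. Indeed \eqref{observer} achieves any $g>\Gamma$. Conversely, suppose such a controller has squared gain $g$. Start it at rest, start the plant at $x$, and take $n=z$ on $[0,T]$ and $n=0$ afterwards. Then $u=0$ on $[0,T]$, and linearity gives $\|Fe^{At}x\|\le\sqrt g\,\|Ge^{At}x\|+c|x|$ in $L^2[0,T]$. Thus $\Gamma\le g$. By \eqref{square}, the gain to $v$ equals the gain to $(Cx,u)$.

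\begin{lemma}
If $A$ is stable, then $\Gamma=0$ and $\gamma=\infty$. Otherwise $0<\gamma\le\Gamma<\infty$, and the descriptions \eqref{ratio} and \eqref{onemode} hold under the conditions stated there.
\end{lemma}

\begin{proof}
Let $E$ be the spectral subspace of $A$ for the closed right half plane. A free trajectory from $x$ in the stable subspace has $L^2$ norm at most $c|x|$. By the triangle inequality, $\varrho$ is therefore unchanged if $x$ is restricted to $E$ in \eqref{rho}. This settles the case $E=0$.

If $0\ne x\in E$, then $Ge^{At}x$ is not square integrable. Applying \eqref{rho} to this trajectory, in both orders, gives $\varrho(A;F,G)\,\varrho(A;G,F)\ge1$. Hence $0<\gamma\le\Gamma<\infty$.

If $E$ is spanned by a unit eigenvector $e$ with eigenvalue $a\ge0$, the integral in \eqref{rho} at $x=e$ is $(|Fe|^2-g|Ge|^2)\int_0^Te^{2at}dt$. This gives \eqref{onemode}.

If no eigenvalue is on the imaginary axis, the integral is $q(e^{AT}x)-q(x)$, where $q(x)$ is the same integral over $(-\infty,0]$. The vectors $e^{AT}x$ with $x\in E$, $|x|\le1$, and $T\ge0$ fill $E$. So the supremum is finite exactly when $q\le0$ on $E$, which gives \eqref{ratio}.
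\end{proof}

To {\em normalize} a compact set of systems, we apply the change of coordinates $x\mapsto K^{1/2}x$ to each member, and then adjoin all systems obtained by orthogonal changes of coordinates. The result is compact, and its members have $K=I$. Any change of coordinates between two systems with $K=I$ is orthogonal.

\section{Filtering}
\label{filtering}

Let $\Y_t$ be the natural filtration on the space of continuous observation paths, and let $W$ be Wiener measure. A {\em control} is a $\Y_t$ progressively measurable process $u$. It determines the state $x_j(t)$ and signal $z_j(t)$ of every regime. It is {\em admissible} if, for each $j$, there is a law $P_j$ under which $u$ is locally square integrable and $w=y-\int z_j\,dt$ is a $\Y_t$ Wiener process. Put
$$\ell(t;z)=\exp\left(\int_0^t\inner{z}{dy}-\frac12\int_0^t|z|^2\,ds\right),\qquad \ell_j(t)=\ell(t;z_j).$$
Let $\tau_l$ be the smaller of $l$ and the first time at which $\int_0^t|u|^2ds$ reaches $l$.

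We use the following consequences of Girsanov's theorem, proved in \cite[\S\S4--6]{H}. The law $P_j$ is unique, and on $\Y_{\tau_l}$ it has density $\ell_j(\tau_l)$ with respect to $W$. If regimes $j$ and $k$ have the same system, then $P_j$ has density $\ell_j(T)/\ell_k(T)$ with respect to $P_k$ on $\Y_T$. The posterior and the {\em Bayes estimate} of the signal are
$$p_j(t)=\frac{p_j\ell_j(t)}{\sum_kp_k\ell_k(t)},\qquad \hat z(t)=\sum_{j=1}^Np_j(t)z_j(t).$$

Since $p_j(\infty)$ is the conditional probability of regime $j$ given the whole path,
\begin{equation}\label{penalty}
\sum_{j=1}^Np_j\,g(\sigma_j)h_j=E^PH_g(p(\infty)).
\end{equation}

Suppose the ensemble is conflicting and $J(u)<\infty$. The events that the realized input has finite cost in regime $j$, $j=1,\dots,N$, are disjoint, and the $j$-th has full $P_j$ measure. So the observations determine $\theta$, and every $h_j=0$. This shows that $U=V$ for conflicting ensembles.

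The next lemma is the entropy identity of \cite{H}, taken one regime at a time.

\begin{lemma}
\label{entropy}
For every admissible control, $E_j\log p_j(\tau_l)\to-h_j$ as $l\to\infty$, and
$$\frac12E_j\int_0^\infty|z_j-\hat z|^2\,dt=\log\frac1{p_j}-h_j.$$
\end{lemma}

\begin{proof}
By It\^o's formula, $\sum_kp_k\ell_k(t)=\ell(t;\hat z)$. Hence, under $P_j$,
\begin{equation}\label{logp}
\log p_j(t)=\log p_j+\int_0^t\inner{z_j-\hat z}{dw}+\frac12\int_0^t|z_j-\hat z|^2\,ds.
\end{equation}
Take expectations at $\tau_l$. Since $p_j(\tau_l)\le1$, monotone convergence gives
$$E_j\int_0^\infty|z_j-\hat z|^2\,dt\le2\log(1/p_j).$$
The stochastic integral is then bounded in $L^2$, and every term of \eqref{logp}, evaluated at $\tau_l$, converges in $L^1$.
\end{proof}

\begin{lemma}
\label{code}
Let $u$ be admissible, and let $\tilde z$ be the output of any linear differential equation with constant coefficients, driven by $u$ from a deterministic initial state. Then
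$$\sum_{j=1}^N\exp(-h_j-\Delta_j)\le1,\qquad \Delta_j=\frac12E_j\int_0^\infty|z_j-\tilde z|^2\,dt.$$
\end{lemma}

\begin{proof}
Up to time $\tau_l$, the processes $\tilde z$ and $z_j$ are bounded. Let $Q$ be the probability on $\Y_{\tau_l}$ with density $\ell(\tau_l;\tilde z)$ with respect to $W$. Then
$$E_j\log\frac{dP_j}{dQ}=\frac12E_j\int_0^{\tau_l}|z_j-\tilde z|^2\,dt\le\Delta_j.$$
By Jensen's inequality,
$$E^Qp_j(\tau_l)=E_j\left(p_j(\tau_l)\frac{dQ}{dP_j}\right)\ge\exp\left(E_j\log p_j(\tau_l)-\Delta_j\right).$$
The left sides sum to one. Let $l\to\infty$.
\end{proof}

\section{The Regulator}
\label{regulator}

Fix a model class $\M$. It is locally compact and second countable, so there are nonempty compact sets $\Sigma_1\subset\Sigma_2\subset\cdots$ in $\M$ such that every compact subset of $\M$ lies in one of them. We normalize these sets and keep their names.

The first lemma supplies a feedback for each estimated system. In it $\hat z$ is any square integrable function.

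\begin{lemma}
\label{library}
For each $m\ge1$ there are numbers $r_m,b_m>0$, and for each $\hat\sigma\in\Sigma_m$ a system $\bar\sigma\in\Sigma_m$ and a matrix $L$, with the following property. Let $\sigma\in\Sigma_m$ with $|\sigma-\hat\sigma|\le r_m$ be driven on $[s,t]$ by
\begin{equation}\label{design}
\dot\xi=\bar A\xi+\bar Bu+L(\hat z-\bar G\xi),\qquad u=-\bar F\xi.
\end{equation}
Then $|\sigma-\bar\sigma|\le1/m$, and
\begin{equation}\label{robust}
\int_s^t|v|^2\le\left(\Gamma(\bar\sigma)+\frac1m\right)\int_s^t|z-\hat z|^2+\frac1m\int_s^t|x|^2+b_m|x(s)-\xi(s)|^2.
\end{equation}
\end{lemma}

\begin{proof}
Given $\bar\sigma$, choose $X$ and $L$ as in \eqref{form}, with $g=\Gamma(\bar\sigma)+1/m$. Put $e=x-\xi$ and $n=z-\hat z$. When $\sigma$ is driven by \eqref{design},
$$\frac d{dt}\inner{Xe}{e}+|v|^2-g|n|^2-\frac1m|x|^2$$
is a quadratic form in $(x,e,n)$ whose coefficients are continuous in $\sigma$. It is negative definite at $\sigma=\bar\sigma$, hence on an open ball about $\bar\sigma$ of radius at most $1/m$.

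Cover $\Sigma_m$ by finitely many such balls, and let $b_m$ be the largest of the corresponding norms $|X|$. By the Lebesgue number lemma there is an $r_m$ such that, for every $\hat\sigma\in\Sigma_m$, one of the balls contains all $\sigma\in\Sigma_m$ within $r_m$ of $\hat\sigma$. Assign to $\hat\sigma$ the center of that ball and its matrix $L$, and integrate.
\end{proof}

Next we choose the probe. Divide $[0,1/m]$ into $i+1$ equal pieces. Let $\phi_m$ vanish on the first piece, and equal the successive unit coordinate vectors of $\R^i$ on the others. When $\sigma$ starts from $x$ with input $a\phi_m$, let $Y(\sigma,x,a)$ be the path $t\mapsto\int_0^tz\,ds$ on $[0,1/m]$, and let $S(\sigma,x,a)$ be the final state. Both are linear in $(x,a)$. Paths are measured in the maximum norm $\|\cdot\|$.

The point of the next lemma is that no initial state, however large, can hide the response to the probe.

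\begin{lemma}
\label{probe}
For each $m\ge1$ and $\rho>0$ there is a $\kappa>0$ with the following property. Suppose $\sigma,\hat\sigma\in\Sigma_m$, $a>0$, and
$$\|Y(\sigma,x,a)-Y(\hat\sigma,\hat x,a)\|\le\kappa a.$$
Then, after an orthogonal change of the coordinates of $(\sigma,x)$,
$$|\sigma-\hat\sigma|\le\rho,\qquad |S(\sigma,x,a)-S(\hat\sigma,\hat x,a)|\le\rho\,(|x|+a).$$
\end{lemma}

\begin{proof}
By linearity we may take $a=1$. If the lemma fails, there are counterexamples $(\sigma_l,x_l,\hat\sigma_l,\hat x_l)$ for which the difference of the paths tends to zero. Passing to a subsequence, $\sigma_l\to\sigma$ and $\hat\sigma_l\to\hat\sigma$. Put
$$f_l=Y(\sigma_l,x_l,0)-Y(\hat\sigma_l,\hat x_l,0).$$
Since the probe vanishes on the first piece, $f_l\to0$ uniformly there.

Each component of $f_l$ solves the differential equation with characteristic polynomial $s\det(sI-A_l)\det(sI-\hat A_l)$. These polynomials are monic, of fixed degree, and have bounded coefficients. For such equations, by compactness, the initial data of a solution are bounded by a constant times its maximum on the first piece. Hence $\|f_l\|\to0$, and therefore
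$$Y(\sigma,0,1)=Y(\hat\sigma,0,1).$$

On the second piece, this identity and analyticity show that the first columns of the two impulse responses agree. The third piece then gives the second columns, and so on. Thus $\sigma$ and $\hat\sigma$ have the same transfer function. They are normalized forms of members of $\M$, so they differ by an orthogonal change of coordinates. Apply this change to every $(\sigma_l,x_l)$. Then $|\sigma_l-\hat\sigma_l|\to0$.

By observability, which is uniform on $\Sigma_m$,
\begin{align*}
|x_l-\hat x_l|&\le c\,\|Y(\hat\sigma_l,x_l-\hat x_l,0)\|\\
&\le c\,\|f_l\|+c\,\|Y(\hat\sigma_l,x_l,0)-Y(\sigma_l,x_l,0)\|=o(1+|x_l|).
\end{align*}
So the final states also differ by $o(1+|x_l|)$. The conclusion holds for large $l$, a contradiction.
\end{proof}

Choose $0<\rho_m\le r_m$ with $b_m\rho_m^2\le1/m$, and let $\kappa_m$ correspond to $\rho_m$ in Lemma \ref{probe}. Fix positive integers $m(k)$, $k\ge0$, nondecreasing and tending to infinity so slowly that
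\begin{equation}\label{slow}
2k^{2/3}\le\kappa_{m(k)}\,k\qquad\text{for all large }k.
\end{equation}
For each $m$, fix a dense sequence of pairs $(\hat\sigma,\hat x)$ with $\hat\sigma\in\Sigma_m$.

The regulator receives $y$ and an estimate $\hat z$, and monitors the continuous nondecreasing quantity
$$\En(t)=1+\int_0^t\left(|u|^2+|\hat z|^2\right)ds+\max_{s\le t\wedge1}|y(s)|^2.$$
Let $t_k$ be the first time at which $\En=2^k$, or $\infty$ if there is none, and let $t_\infty=\lim t_k$. {\em Stage $k$} is the interval $[t_k,t_{k+1})$. With $m=m(k)$, it proceeds as follows, and is abandoned at time $t_{k+1}$ whichever step is under way.
\begin{enumerate}
\item[R1.] Apply $u(t)=k\,\phi_m(t-t_k)$ until time $t_k+1/m$.
\item[R2.] Select the first pair $(\hat\sigma,\hat x)$ in the dense sequence satisfying
$$\|y(t_k+\cdot)-y(t_k)-Y(\hat\sigma,\hat x,k)\|<k^{2/3},$$
or the first pair of the sequence if none does.
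\item[R3.] Apply the feedback \eqref{design} assigned to $\hat\sigma$, starting from $\xi=S(\hat\sigma,\hat x,k)$.
\end{enumerate}

\begin{theorem}
\label{pathwise}
Let $\Sigma$ be a compact subset of the model class $\M$, let $g>\Gamma$ be continuous on $\Sigma$, and let $\epsilon>0$. There is a constant $c$ with the following property. Let the regulator drive a system $\sigma\in\Sigma$ on $[0,t_\infty)$ from any initial state. Suppose $\hat z$ is locally square integrable on this interval and progressively measurable for a filtration in which $w$ is a Wiener process. Then there is a random variable $Z\ge0$ with $EZ\le c$ such that, almost surely, for all $T<t_\infty$,
$$\int_0^T|u+Fx|^2\,dt\le g(\sigma)\int_0^T|z-\hat z|^2\,dt+\epsilon\inner{Kx(0)}{x(0)}+Z.$$
\end{theorem}

\begin{proof}
By upper semicontinuity, $\Sigma$ is a finite union of compact sets on each of which $\max\Gamma<\min g$. So we may assume that $g$ is constant, and then that $\Sigma$ is normalized. Fix $\max_\Sigma\Gamma<g_0<g_1<g$, and let $\delta>0$ be chosen later. Constants $c$ do not depend on $\delta$, while constants $c_\delta$ may.

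Fix $T<t_\infty$ and put
$$D(t)=\int_0^t|z-\hat z|^2\,ds,\qquad \omega_k=\max_{0\le s\le1}|w(t_k+s)-w(t_k)|,$$
the latter when $t_k<\infty$. Let
$$\Lambda=1+|x(0)|^2+R(T)+D(T)+\omega_0^2.$$
By \eqref{basic},
\begin{equation}\label{size}
\En(T)+\max_{t\le T}|x(t)|^2+\int_0^T|x|^2\,dt\le c\Lambda.
\end{equation}

{\em Step 1.} We claim that, whatever the input,
\begin{equation}\label{crude}
R(t)\le g_1D(t)+\delta|x(0)|^2+c_\delta\left(\En(t)+\omega_0^2\right),\qquad t\le T.
\end{equation}
By compactness, finitely many matrices $X$ suffice to satisfy \eqref{LMI} on $\Sigma$, with $g_0$ in place of $g$ and with a uniform margin. The margin absorbs the term $2\inner{Xx}{Bu}$, so
$$\frac d{dt}\inner{Xx}{x}+|Fx|^2\le g_0|z|^2+c|u|^2.$$
Integrate, and use $v=Fx+u$, $z=(z-\hat z)+\hat z$, and $g_0<g_1$. This gives
\begin{equation}\label{crude0}
R(t)\le g_1D(t)+c\left(|x(0)|^2+\En(t)\right).
\end{equation}

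For $t\le1$, the state equation gives directly $R(t)\le ct|x(0)|^2+c\En(t)$. This proves \eqref{crude} for $t\le t_*=\min(1,\delta/c)$.

Now let $t\ge t_*$. For $s\le t_*$, the integral $\int_0^sGe^{Ar}x(0)\,dr$ differs from $y(s)-w(s)$ by at most $c\En(t)^{1/2}$. By observability on $[0,t_*]$ and the last term of $\En$,
$$|x(0)|^2\le c_\delta\left(\En(t)+\omega_0^2\right).$$
So \eqref{crude} follows from \eqref{crude0}.

{\em Step 2.} Call stage $k$ {\em good} if $\omega_k<k^{2/3}$. Choose $k_0\ge1$ so that, for $k\ge k_0$ and $m=m(k)$, the inequality \eqref{slow} holds, $\Sigma\subset\Sigma_m$, and $\Gamma+1/m\le g_1$ at every system within $1/m$ of $\Sigma$. We claim that in a good stage $k\ge k_0$,
\begin{equation}\label{fine}
R(t)-R(t_k)\le g_1\left(D(t)-D(t_k)\right)+\frac{c\Lambda}{m(k)},\qquad t_k\le t\le t_{k+1}\wedge T.
\end{equation}

Note that $k^2\le2^{k+1}\le2\En(T)\le c\Lambda$. The probe lasts at most $1/m$, so by \eqref{size} it contributes at most $c\Lambda/m$ to $R$.

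Suppose the probe is completed. The observed increment then differs from $Y(\sigma,x(t_k),k)$ by less than $k^{2/3}$. By density, some pair passes the test in R2. The selected pair satisfies
$$\|Y(\sigma,x(t_k),k)-Y(\hat\sigma,\hat x,k)\|\le2k^{2/3}\le\kappa_mk.$$
Apply Lemma \ref{probe}. Its change of coordinates preserves $\Sigma$, $|x|$, $z$, and $v$. Afterwards $|\sigma-\hat\sigma|\le r_m$, and at the start of R3,
$$b_m|x-\xi|^2\le b_m\rho_m^2\left(|x(t_k)|+k\right)^2\le c\Lambda/m.$$
Now \eqref{robust} and \eqref{size} give \eqref{fine}.

{\em Step 3.} Let $k^*$ be the index of the last stage that begins and is not good; stage $0$ is such a stage. By the strong Markov property and the Gaussian tail of $\omega_0$,
$$E\,2^{k^*}\le\sum_{k\ge0}2^k\,P\left(\omega_0\ge k^{2/3}\right)<\infty,$$
and this bound depends only on $o$.

With $c_\delta$ as in \eqref{crude}, choose an integer $q\ge1$ with $c_\delta2^{-q}\le\delta$. Then choose $k_1\ge k_0$ with $(q+1)/m(k_1)\le\delta$. Let $T$ lie in stage $l$, and put
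$$k'=\max(l-q,\ k^*+1,\ k_1),\qquad t'=t_{k'}\wedge T.$$
Then
$$\En(t')\le2^{k'}\le2^{-q}\En(T)+2^{k^*+1}+2^{k_1}.$$

Use \eqref{crude} up to time $t'$. Use \eqref{fine} on the stages $k'\le k\le l$, which are good and number at most $q+1$. The result is
$$R(T)\le g_1D(T)+c\delta\Lambda+c_\delta'\left(2^{k^*}+\omega_0^2\right).$$
Choose $\delta$ so that
$$c\delta\le\frac12,\qquad \frac{g_1+c\delta}{1-c\delta}\le g,\qquad 2c\delta\le\epsilon.$$
Since $R(T)$ is finite, the term $c\delta R(T)$ may be moved to the left. The theorem follows, with $Z$ a constant multiple of $2^{k^*}+\omega_0^2$.
\end{proof}

\begin{theorem}
\label{bayes}
For every ensemble from a model class $\M$ and every prior, the regulator fed with the Bayes estimate defines an admissible control $u^*$ of finite cost. If $\Sigma\subset\M$ is compact, $g>\Gamma$ is continuous on $\Sigma$, and $\epsilon>0$, then \eqref{upper} holds for every $j$ with $\sigma_j\in\Sigma$, with $c$ depending only on $\M,\Sigma,g,\epsilon$.
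\end{theorem}

\begin{proof}
The signals $z_j$ are absolutely continuous. Integration by parts therefore expresses the likelihoods, and hence $\hat z$, through $y(t)$ and ordinary integrals. For a fixed continuous path $y$, each of the steps R1 and R3 is then a system of ordinary differential equations, locally Lipschitz in the unknowns. Its solution does not explode, because $|\hat z|\le\max_j|z_j|$. This defines $u^*$ as a causal function of $y$ on $[0,t_\infty)$. Put $u^*=0$ afterwards.

Given a Wiener process $w$ and a regime $j$, solve the same equations with $y=w+\int z_j\,dt$. The identity \eqref{logp} holds before $t_\infty$. Taking expectations at $t_k\wedge k$ and letting $k\to\infty$ gives
$$E\int_0^{t_\infty}|z_j-\hat z|^2\,dt\le2\log(1/p_j).$$
Apply Theorem \ref{pathwise} to $\{\sigma_j\}$. With \eqref{size}, it shows that $\En$ is bounded on $[0,t_\infty)$ almost surely. Thus only finitely many stages begin, $t_\infty=\infty$, and the law of $y$ is the required $P_j$.

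Finally, let $T\to\infty$ in Theorem \ref{pathwise} and take expectations. By \eqref{square} and Lemma \ref{entropy}, this gives \eqref{upper}. The case $\Sigma=\{\sigma_j\}$ shows that each $J_j$ is finite.
\end{proof}

\section{First Order Solutions}
\label{converse}

The observer \eqref{observer} estimates $Fx$ from a corrupted copy of $Gx$. Any control supplies a corrupted copy of $Fx$, namely $-u=Fx-v$, and we now estimate $Gx$ from it.

\begin{theorem}
\label{lower}
Let $\Sigma$ be a compact set of systems, let $0<g<\gamma$ be continuous on $\Sigma$, and let $\epsilon>0$. There is a constant $c$ such that \eqref{kraft} holds for every ensemble from $\Sigma$, every prior, and every admissible control. Moreover, with another such constant,
\begin{equation}\label{average}
J(u)+E^PH_g(p(\infty))\ge(1-\epsilon)U_{ce}(x,p)+H_g(p)-c.
\end{equation}
\end{theorem}

\begin{proof}
Since $J_j\ge U_j$, the terms of \eqref{kraft} increase with $g$. Cover $\Sigma$ by finitely many compact sets on each of which $\max g<\min\gamma$. It suffices to bound the part of the sum coming from one of them. So we may assume that $g$ is constant and $\Sigma$ is normalized, and sum only over the regimes whose system is in $\Sigma$. Fix $b$ with $\max_\Sigma(1/\gamma)<b<1/g$. With $c$ as in \eqref{basic}, fix $\delta>0$ with
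$$b+c\delta\le1/g,\qquad c\delta\le\epsilon/(2g).$$

Let $\bar\sigma\in\Sigma$. By Lemma \ref{lmi}, with $F$ and $G$ interchanged, there are $X>0$ and $L$ such that
$$2\inner{Xe}{(\bar A-L\bar F)e+Lv}+|\bar Ge|^2-b|v|^2$$
is negative definite in $(e,v)$. Consider the observer
\begin{equation}\label{reverse}
\dot\xi=\bar A\xi+\bar Bu-L(u+\bar F\xi),\qquad \tilde z=\bar G\xi,
\end{equation}
which is driven by $u$ alone.

Let the true system be $\sigma$, and put $e=x-\xi$. Since $u=v-Fx$, the expression
$$\frac d{dt}\inner{Xe}{e}+|z-\tilde z|^2-b|v|^2-\delta|x|^2$$
is a quadratic form in $(x,e,v)$, continuous in $\sigma$. At $\sigma=\bar\sigma$ we have $\dot e=(\bar A-L\bar F)e+Lv$ and $z-\tilde z=\bar Ge$, so the form is negative definite. It remains so on a ball about $\bar\sigma$. Cover $\Sigma$ by finitely many such balls.

Assign to each regime a ball containing $\sigma_j$ and a point $a\in\mathbf Z^d$ nearest to $x_j$. Consider the group of regimes assigned to one ball and one point $a$, and start the observer \eqref{reverse} of that ball at $\xi(0)=a$. Integrate the form, and use \eqref{basic}, \eqref{square}, and $U_j=|x_j|^2/2$. For $j$ in the group, the quantity $\Delta_j$ of Lemma \ref{code} satisfies
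$$\Delta_j\le b(J_j-U_j)+c\delta J_j+c_1\le\frac{J_j-(1-\epsilon/2)U_j}{g}+c_1,$$
where $c_1$ depends only on the cover.

By Lemma \ref{code}, the group contributes to \eqref{kraft} at most
$$e^{c_1}\max_j\exp\left(-\frac{\epsilon|x_j|^2}{4g}\right)\le c_2\exp\left(-\frac{\epsilon|a|^2}{8g}\right),$$
the maximum being over the group. Summing over $a$ and the finitely many balls proves \eqref{kraft}.

Return to the original $\Sigma$ and $g$. For \eqref{average} we may assume $J(u)<\infty$. Write \eqref{kraft} as $\sum_je^{-l_j}\le c$. Since $s\ge-e^{-s}$ for all real $s$,
$$\sum_{j=1}^Np_j\,g(\sigma_j)\left(l_j-\log\frac1{p_j}\right)\ge-\sum_{j=1}^Ng(\sigma_j)e^{-l_j}\ge-c\max_\Sigma g.$$
By \eqref{penalty}, this is \eqref{average}.
\end{proof}

\begin{theorem}
\label{main}
Let $\Sigma$ be a compact subset of a model class, with $\gamma=\Gamma$ on $\Sigma$. This is so if every system in $\Sigma$ has exactly one eigenvalue in the closed right half plane, counted with multiplicity. For each $\epsilon>0$ there is a $c$ such that, for every ensemble from $\Sigma$ and every prior,
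$$(1-\epsilon)V_{ce}-c\ \le\ V\ \le\ J(u^*)+E^PH_\Gamma(p(\infty))\ \le\ (1+\epsilon)V_{ce}+c.$$
For conflicting ensembles, $U=V$ and the penalty under $u^*$ vanishes.
\end{theorem}

\begin{proof}
On $\Sigma$, the function $\gamma=\Gamma$ is positive, finite, and both lower and upper semicontinuous. We may assume $\epsilon<1$. Apply \eqref{upper} with $g=(1+\epsilon)\Gamma$, average over $j$, and use \eqref{penalty} to get the last inequality. The first is \eqref{average} with $g=(1-\epsilon)\Gamma$. The statement on conflicting ensembles was proved in \S\ref{filtering}.
\end{proof}

\section{Extremal Ensembles}
\label{extremal}

In the ensembles below, the regimes emerge from the noise one at a time. The controller cannot afford to act on one until it has received about $\log N$ units of information, and the direction in which the state emerges sets the price.

\begin{theorem}
\label{sharp}
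Let $\sigma$ be a system with $A$ not stable, and let $r,\epsilon>0$. For all large $N$ there are two conflicting ensembles of $N$ regimes, all with system $\sigma$ and with $|x_j|\le r$, such that under the uniform prior
$$U\ge(\Gamma(\sigma)-\epsilon)\log N$$
for the first, and
$$U\le(\gamma(\sigma)+\epsilon)\log N$$
for the second.
\end{theorem}

\begin{proof}
Fix $0<\eta<1/5$. For the first ensemble take $0<g<\Gamma$ and $\lambda=(1-\eta)\log N$. For the second take $g>\gamma$ and $\lambda=(1+\eta)\log N$. Let $N$ be large, so that $\lambda\ge1$. Write
$$\zeta_j(t)=Ge^{At}x_j,\qquad f_j(t)=Fe^{At}x_j,$$
and let $\|\cdot\|_t$ be the norm in $L^2[0,t]$.

There are arbitrarily small vectors $x_j$, with times $T_j$, such that
$$\|\zeta_j\|_{T_j}^2=2\lambda,$$
and $\|f_j\|_{T_j}^2\ge2g\lambda$ in the first case, $\|f_j\|_{T_j}^2\le2g\lambda$ in the second. Indeed, by \eqref{rho}, the quantity $\|f\|_T^2-g\|\zeta\|_T^2$ in the first case, and its negative in the second, tends to infinity along some sequence of times and of vectors in the unit ball. Along this sequence $\|\zeta\|_T\to\infty$, in the first case because $\Gamma$ is finite. It remains to rescale.

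A sufficiently small such $x_j$ lies outside the stable subspace, so that $\|\zeta_j\|_t\to\infty$ as $t\to\infty$. Put $T_0=0$, and choose $x_1,\dots,x_N$ in turn, outside the stable subspace and so small that the following hold.
\begin{enumerate}
\item[(i)] $|x_j|\le r$, and $|x_j|$ is less than the distance from each earlier $x_k$ to the stable subspace.
\item[(ii)] $\|f_j\|_{T_{j-1}}+\|\zeta_j\|_{T_{j-1}}\le1/\sqrt{2\lambda}$.
\item[(iii)] $\|\zeta_j\|_t\|\zeta_k\|_t\le1+\eta^2\|\zeta_k\|_t^2$ for $k<j$ and $t\le T_j$.
\end{enumerate}
For (iii), take $T'$ with $\eta^2\|\zeta_k\|_{T'}\ge\sqrt{2\lambda}$ for all $k<j$, and make the left side at most one at $T'$.

By (i), no difference $x_j-x_k$ lies in the stable subspace, so the ensemble is conflicting. By (ii), the $T_j$ increase, and (iii) also holds for $k>j$.

{\em The first ensemble.} Let $u$ be admissible. We may suppose $J(u)\le g\log N$. Let $x^0$ be the response to $u$ from the zero state, and put $\alpha=u+Fx^0$. In regime $j$ we have $v=\alpha+f_j$. Let $\Omega_j\in\Y_{T_j}$ be the event that $\alpha$ has norm at least $2$ in $L^2[T_{j-1},T_j]$.

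By (ii), on $\Omega_j$ this interval contributes at least $1$ to $R(\infty)$ in each regime $k>j$. Some $k>(1-\eta)N$ has $J_k\le(g/\eta)\log N$. For this $k$,
$$\sum_{j<k}P_k(\Omega_j)\le2J_k=O(\log N).$$

For $j<k$, the variable $\log(\ell_j(T_j)/\ell_k(T_j))$ is Gaussian under $P_j$, with mean $\mu=\|\zeta_j-\zeta_k\|_{T_j}^2/2\le\lambda+2$ and variance $2\mu$. It exceeds $(1-\eta/2)\log N$ with probability $o(1)$, uniformly in $j$. Hence
$$P_j(\Omega_j)\le N^{1-\eta/2}P_k(\Omega_j)+o(1),\qquad\text{so}\qquad\sum_{j<k}P_j(\Omega_j)=o(N).$$

In regime $j$, outside $\Omega_j$, the norm of $v$ in $L^2[T_{j-1},T_j]$ is at least $\sqrt{2g\lambda}-3$. Therefore, uniformly in $u$,
$$J(u)\ge\frac1{2N}\sum_{j<k}\left(1-P_j(\Omega_j)\right)\left(\sqrt{2g\lambda}-3\right)^2\ge\left((1-\eta)^2g-o(1)\right)\log N.$$

{\em The second ensemble.} Let $b=(1+\eta/2)\log N$. Apply $u=0$ until the first time $\tau$ at which some $\log\ell_k$ reaches $b$, and let $\hat\jmath$ be the least such $k$. Then use \eqref{observer}, with a fixed $L$ from Lemma \ref{lmi}. Start it from $\xi(\tau)=x_{\hat\jmath}(\tau)$ if $\tau\le T_{\hat\jmath}$, and from $\xi(\tau)=0$ otherwise. Feed it the Bayes estimate restarted at $\tau$ from the weights
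$$p_k'=\frac1{2N}+\frac12\,1_{k=\hat\jmath}.$$
As in the proof of Theorem \ref{bayes}, the equations are solved path by path without explosion, so this control is admissible.

Fix the regime $j$, and call $\{\hat\jmath=j,\ \tau\le T_j\}$ {\em success}. Its probability may be computed with $u\equiv0$. Then $\log\ell_j(T_j)$ is Gaussian with mean $\lambda$ and variance $2\lambda$, so it exceeds $b$ with probability $1-o(1)$. For $k\ne j$ and $t\le T_j$, (iii) gives
$$\log\ell_k(t)\le1+\int_0^t\inner{\zeta_k}{dw}-\left(\frac12-\eta^2\right)\|\zeta_k\|_t^2.$$
By the exponential martingale inequality, the right side ever reaches $b$ with probability at most $\exp(-(1-2\eta^2)(b-1))$. This is $o(1/N)$, since $\eta<1/5$. So success has probability $1-o(1)$, uniformly in $j$.

Before $\tau$ we have $\|\zeta_j\|_t^2/2\le b-\int_0^t\inner{\zeta_j}{dw}$. Optional stopping gives $E_j\|\zeta_j\|_\tau^2\le2b$, so $\tau$ is finite. Squaring the inequality then gives $E_j\|\zeta_j\|_\tau^4=O(\log^2N)$. Also, integrating \eqref{LMI},
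$$|x_k(t)|^2+\|f_k\|_t^2\le c\left(1+\|\zeta_k\|_t^2\right),\qquad t\le\tau,$$
for every $k$. In particular, $|\xi(\tau)|^2\le c\log N$.

By \eqref{gain} and Lemma \ref{entropy}, applied from time $\tau$,
$$E_j(R(\infty)\mid\Y_\tau)\le\|f_j\|_\tau^2+c\,|x_j(\tau)-\xi(\tau)|^2+c\log(1/p_j').$$
On success, this is at most $2g\lambda+c$. Otherwise it is at most $c(\log N+\|\zeta_j\|_\tau^2)$, and by the Cauchy--Schwarz inequality this case contributes $o(\log N)$ to the expectation. By \eqref{square},
$$J_j(u)\le\left((1+\eta)g+o(1)\right)\log N$$
uniformly in $j$.

To finish, take $\eta$ small and $g$ close to $\Gamma$, respectively $\gamma$.
\end{proof}

In particular, if $\gamma(\sigma)<\Gamma(\sigma)$, then ensembles with the same system and the same entropy, and with bounded initial states, can have values that differ at first order. For sets of systems that are not stable, the hypothesis $\gamma=\Gamma$ of Theorem \ref{main} is therefore necessary as well as sufficient.

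\begin{theorem}
Let $\Sigma$ be a nonempty compact subset of a model class, and let $r>0$. As $N\to\infty$,
$$\sup\ \inf_u\ \max_{1\le j\le N}J_j(u)=\left(\max_\Sigma\Gamma+o(1)\right)\log N,$$
where the supremum is over ensembles of $N$ regimes with $\sigma_j\in\Sigma$ and $|x_j|\le r$. The control $u^*$ for the uniform prior attains this rate. The supremum of $U(x,p)$ over these ensembles and all priors has the same asymptotics.
\end{theorem}

\begin{proof}
The $U_j$ are bounded. The upper bounds follow from \eqref{upper} with a constant $g>\max_\Sigma\Gamma$, since the entropy of any prior is at most $\log N$. If $\max_\Sigma\Gamma>0$, the maximum is attained at a system that is not stable, and Theorem \ref{sharp} gives the lower bounds. Otherwise they are trivial.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABD}
B.D.O. Anderson, T.S. Brinsmead, F. De Bruyne, J. Hespanha, D. Liberzon, and A.S. Morse, \emph{Multiple model adaptive control. Part 1: Finite controller coverings}, Int. J. Robust Nonlinear Control 10 (2000), pp. 909--929.

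\bibitem{BMF}
J.H. Braslavsky, R.H. Middleton, and J.S. Freudenberg, \emph{Feedback stabilization over signal-to-noise ratio constrained channels}, IEEE Trans. Automat. Control 52 (2007), pp. 1391--1403.

\bibitem{CT}
T.M. Cover and J.A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{D}
T.E. Duncan, \emph{On the calculation of mutual information}, SIAM J. Appl. Math. 19 (1970), pp. 215--220.

\bibitem{F}
A.A. Fel'dbaum, \emph{Optimal Control Systems}, Academic Press, 1965.

\bibitem{FKQR}
D.J. Foster, S.M. Kakade, J. Qian, and A. Rakhlin, \emph{The statistical complexity of interactive decision making}, (2021), arXiv:2112.13487.

\bibitem{FB}
M. Fu and B.R. Barmish, \emph{Adaptive stabilization of linear systems via switching control}, IEEE Trans. Automat. Control 31 (1986), pp. 1097--1103.

\bibitem{H}
O. Hijab, \emph{The adaptive LQ regulator}, (2019), arXiv:1901.04574.

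\bibitem{KZZ}
T.T. Kadota, M. Zakai, and J. Ziv, \emph{Mutual information of the white Gaussian channel with and without feedback}, IEEE Trans. Inform. Theory 17 (1971), pp. 368--371.

\bibitem{KH}
V. Kostina and B. Hassibi, \emph{Rate-cost tradeoffs in control}, (2016), arXiv:1612.02126.

\bibitem{Ma}
B. M{\aa}rtensson, \emph{The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization}, Systems Control Lett. 6 (1985), pp. 87--91.

\bibitem{Mi}
D.E. Miller, \emph{Near optimal LQR performance for a compact set of plants}, IEEE Trans. Automat. Control 51 (2006), pp. 1423--1439.

\bibitem{MHJ}
M. Muehlebach, Z. He, and M.I. Jordan, \emph{The sample complexity of online reinforcement learning: A multi-model perspective}, (2025), arXiv:2501.15910.

\bibitem{NK}
K.M. Nagpal and P.P. Khargonekar, \emph{Filtering and smoothing in an $H^\infty$ setting}, IEEE Trans. Automat. Control 36 (1991), pp. 152--166.

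\bibitem{R1}
A. Rantzer, \emph{Minimax adaptive control for a finite set of linear systems}, (2020), arXiv:2011.10814.

\bibitem{R2}
A. Rantzer, \emph{Minimax optimal dual control: The single input case}, (2026), arXiv:2604.18550.

\bibitem{RV}
D. Russo and B. Van Roy, \emph{An information-theoretic analysis of Thompson sampling}, J. Mach. Learn. Res. 17 (2016), no. 68, pp. 1--30.

\bibitem{SJ}
H. Sun and A. Jadbabaie, \emph{Online learning for supervisory switching control}, (2026), arXiv:2603.14762.

\bibitem{V}
S. Verd\'u, \emph{On channel capacity per unit cost}, IEEE Trans. Inform. Theory 36 (1990), pp. 1019--1030.

\end{thebibliography}

\end{document}
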